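# Can the neural tangent kernel of a wide PINN forget its past at every training step?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show how badly the neural tangent kernel (NTK) of a physics-informed neural network can fail to be constant. For two-layer networks of width $N$ with output factor $N^{-s}$, Zhou and Yan gave conditions under which the NTK stays constant along gradient flow when $s>1/4$. For their main example, the sine-Gordon equation, we prove that gradient descent does the opposite for every $s<1/2$. If the step size satisfies $N^{3s-3/2}\ll\eta\lesssim N^{2s-1}$, the normalized kernels at successive steps converge to independent, identically distributed random matrices. The lower threshold is sharp. At the upper end of the range, the residual follows a product of independent random matrices, whose Lyapunov exponent gives the training rate. Predicting the kernel after order $\log N$ steps then requires order $(\log N)^2$ binary digits of the initial weights, and we find the exact constant.

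*Keywords:* physics-informed neural networks; neural tangent kernel; sine-Gordon equation; random matrix products; lower bounds

## 1. Introduction

Physics-informed neural networks (PINNs) [2] solve a partial differential equation (PDE) by minimizing its residual at collocation points. Much of the theory of their training rests on the neural tangent kernel (NTK) [3]. For linear PDEs, the kernel of a wide network is almost deterministic and almost constant, which yields convergence rates [4–7].

Nonlinear PDEs behave differently. Liu, Zhu and Belkin [8] showed that a nonlinearity applied to the network output destroys the constancy of the kernel. For PINNs in the standard scaling, Bonfanti, Bruno and Cipriani [9] proved that the initial kernel has a random limit. They also showed that it moves, assuming that training approaches a solution. For smaller output factors, Sirignano, Spiliopoulos and Cohen [10] obtained a deterministic, time-dependent kernel and proved global convergence for a class of semilinear equations. The kernels in [9,10] vary continuously with training time.

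Zhou and Yan [1] studied the role of the exponent $s$ in the network
$$
q(\mathbf x,\theta)=\frac1{N^s}\sum_{k=1}^Na_k\,\sigma(w_k\cdot\mathbf x+b_k)+b_0 . \tag{1}
$$
Let $r(\theta)$ be the vector of PDE and boundary residuals, with Jacobian $r'$. The loss is $\mathcal L=\frac12|r|^2$ and the NTK is $K=r'r'^T$, so that gradient flow gives $\dot r=-Kr$. Their two results are the following.

- The initial kernel has a deterministic limit when $s$ is large enough. The required size depends on the homogeneity of the equation.
- If $s>1/4$, then $\sup_{t\le t_0}\|K(t)-K(0)\|\to0$. This assumes bounded derivatives of the equation and the activation, and two a priori bounds on the trajectory [1, Theorem 2.3].

We ask whether the second result can be extended, in the range $s<1/2$, to gradient descent from Gaussian weights:
$$
\theta_{n+1}=T\theta_n,\qquad T\theta:=\theta-\eta\nabla\mathcal L(\theta). \tag{2}
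$$
Consider the first example of [1],
$$
q_{tt}-q_{xx}=\sin q\quad\text{on }[-5,5]\times[0,5],\qquad q(x,0)=q_0(x). \tag{3}
$$
Put
$$
A=N^{1/2-s}.
$$
The initial output has size $A$ and the kernel has size $A^2$, so the natural step size is $\eta\asymp A^{-2}$. One step changes $q$ by about $\eta A^3$. This can be many periods of the factor $\cos q$ that appears in the kernel, which suggests that the kernel is drawn afresh at each step.

We prove that it is (Theorem 2.2). We then derive the law that replaces $\dot r=-Kr$ (Theorem 2.3), and give matching lower and upper bounds on the precision needed to predict the kernel (Theorem 2.4). To our knowledge, no earlier result shows that an NTK decorrelates under deterministic training.

The idea that large steps on an oscillatory loss act as noise is due to Kong and Tao [11]. They compare invariant laws, whose existence they assume, with those of a noisy iteration, and they estimate the growth of perturbations assuming ergodicity. We need neither assumption, and we couple the trajectory itself. The heuristic above is Chirikov's random phase approximation [12]. Our proof adapts Dolgopyat's standard pairs [13], which were applied to strongly kicked standard maps in [14,15]. Here the dimension grows with $N$, and the kick strengths are random residuals that may decay during training. A different question about the bits needed to predict ReLU training is studied in [16].

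Section 2 states the results, and Section 3 applies them to (3). The proofs for Section 2 are in the appendices.

## 2. The neural tangent kernel for PDEs with a periodic nonlinearity

We consider the problem
$$
\mathcal Dq-h(q)=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad \mathcal Bq=g\ \text{ on }\partial\Omega . \tag{4}
$$
Here $\mathcal D$ and $\mathcal B$ are nonzero linear differential operators with constant coefficients and order at most $\nu$. The function $h$ is real analytic, $2\pi$-periodic and not constant. Loss weights can be absorbed into these data.

Fix distinct points $\mathbf x_1,\dots,\mathbf x_m$. The first $N_f\ge1$ are interior points and the other $N_b$ are boundary points. Write $\mathcal D_i=\mathcal D$ for $i\le N_f$ and $\mathcal D_i=\mathcal B$ otherwise. In (1), fix $s<1/2$, take $\sigma=\tanh$, and let $\theta_0$ have independent standard normal coordinates. Set
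$$
\gamma=\eta A^2,\qquad \rho=r/A,\qquad \phi=\big(q(\mathbf x_i,\theta)\big)_{i\le N_f}.
$$
We always assume that $\gamma$ is bounded. A subscript $n$ on $K,r,\rho,\phi$ denotes evaluation at $\theta_n$. Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Constants may depend on the fixed data and on the bound for $\gamma$, or on $\gamma$ itself when it is fixed.

Let $(w,b)$ be standard normal, $X=w\cdot\mathbf x+b$ and $Y=w\cdot\mathbf y+b$. The usual limiting NTK is
$$
G(\mathbf x,\mathbf y)=\mathbb E[\sigma(X)\sigma(Y)]+(1+\mathbf x\cdot\mathbf y)\,\mathbb E[\sigma'(X)\sigma'(Y)].
$$
Define matrices of sizes $N_f\times N_f$, $m\times N_f$ and $m\times m$ by
$$
\Gamma_{ij}=G(\mathbf x_i,\mathbf x_j),\qquad B_{ij}=\mathcal D_i^{\mathbf x}G(\mathbf x_i,\mathbf x_j),\qquad H_{ij}=\mathcal D_i^{\mathbf x}\mathcal D_j^{\mathbf y}G(\mathbf x_i,\mathbf x_j).
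$$
Both $\Gamma$ and $H$ are positive definite (Lemma A.2). The three theorems below assume a nondegeneracy condition, which Section 3 verifies for (3).

**(ND)** $B_{ij}\ne0$ for all $i,j\le N_f$, and the block $H_{fb}=(H_{ij})_{i\le N_f<j}$ has rank $N_b$.

Let $P:\mathbb R^m\to\mathbb R^{N_f}$ keep the first $N_f$ coordinates. For $\xi$ in the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^{N_f}$, put $S=S(\xi)=\operatorname{diag}(h'(\xi_i))P$ and
$$
\mathcal K(\xi)=H-BS-S^TB^T+S^T\Gamma S,\qquad M(\xi)=I-\gamma(H-BS). \tag{5}
$$

**Lemma 2.1.** Let $R=N^{1/(4\nu+8)}$ and $\epsilon_N=N^{-1/5}+A^{-1/2}$. W.h.p., every $\theta$ with $|\theta-\theta_0|\le R$ and $|\rho(\theta)|\le\sqrt R$ satisfies
$$
A^{-2}K(\theta)=\mathcal K(\phi)+O(\epsilon_N),\qquad \rho(T\theta)=M(\phi)\rho+O(\epsilon_N|\rho|+A^{-1}).
$$

*Proof.* See Appendix A. ∎

**Remark 1.** We have $M-(I-\gamma\mathcal K)=\gamma S^T(\Gamma S-B^T)$. For fixed $\gamma$, the usual approximation $r_{n+1}\approx(I-\eta K_n)r_n$ is therefore wrong at leading order.

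From now on $\xi,\xi_0,\xi_1,\dots$ denote independent uniform points of $\mathbb T$. Let $\zeta_\infty$ be an independent Gaussian vector with the limiting law of $\rho_0$.

**Theorem 2.2.**

(i) If $\eta A^3\to\infty$, then for every fixed $L$,
$$
A^{-2}(K_0,K_1,\dots,K_L)\ \longrightarrow\ \big(\mathcal K(\xi_0),\mathcal K(\xi_1),\dots,\mathcal K(\xi_L)\big)\quad\text{in law.}
$$

(ii) If $\eta A^3\to0$, then the process $A^{-2}K_{\lfloor t/(\eta A^3)\rfloor}$, $0\le t\le1$, converges in law in the uniform norm to $\mathcal K(\psi(t))$, where
$$
\dot\psi=-\big(B^T-\Gamma S(\psi)\big)\zeta_\infty,\qquad\psi(0)=\xi_0 .
$$
The limit is continuous and almost surely not constant. The same limit holds for gradient flow at time $t/A^3$.

*Proof.* See Appendix B. ∎

**Remark 2.** The entry
$$
\mathcal K_{11}(\psi)=H_{11}-2B_{11}h'(\psi_1)+\Gamma_{11}h'(\psi_1)^2 \tag{6}
$$
has no atoms when $\psi$ is uniform. In case (i), a single step thus changes the kernel by order $N^{1-2s}$, the size of the kernel itself. In case (ii), consecutive normalized kernels agree asymptotically, so $A^{-3}$ is the threshold for independence.

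In both cases the conclusion of [1, Theorem 2.3] fails for $1/4<s<1/2$, even in relative terms. Its hypotheses on the equation and the activation hold here, so they do not suffice. Its a priori hypotheses include a bound on all weights that is independent of $N$, which Gaussian weights do not satisfy.

Next we fix $\gamma>0$ and let the number of steps grow. Put
$$
\Pi_n=M(\xi_{n-1})\cdots M(\xi_0),\qquad \lambda=\inf_{n\ge1}\frac1n\,\mathbb E\log\|\Pi_n\| .
$$
For bounded i.i.d. matrices, the Furstenberg–Kesten theorem [17] states that $n^{-1}\log\|\Pi_n\|\to\lambda$ almost surely. Lemma B.4 shows that $\lambda$ is finite. Call $\tau>0$ *admissible* if
$$
-1<\lambda\tau<\frac1{(4\nu+8)(1-2s)} .
$$

**Theorem 2.3.** Fix $\gamma>0$ and an admissible $\tau$, and let $L=\lfloor\tau\log A\rfloor$. There are $c>0$ and couplings of $\theta_0$ with $(\xi_n)$ such that, w.h.p., for all $n\le L$,
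$$
\|A^{-2}K_n-\mathcal K(\xi_n)\|\le N^{-c},\qquad |r_n-\Pi_nr_0|\le N^{-c}|r_n| .
$$
Moreover, $\log|r_n|=\log A+\lambda n+o(\log A)$ in probability, uniformly in $n\le L$.

*Proof.* See Appendix C. ∎

**Remark 3.** If $\lambda<0$ and $0<u<1$, the residual first falls below $A^{1-u}$ after $(u+o(1))\log A/|\lambda|$ steps. The theorem therefore follows the descent down to an arbitrarily small power of $N$. If $\lambda>0$, the loss grows by a power of $N$.

The first case occurs for all small $\gamma$. Indeed, $\mathbb ES=0$ gives $\mathbb E|Mv|^2\le(1-2\gamma\lambda_{\min}(H)+C\gamma^2)|v|^2$. Jensen's inequality then gives $\lambda\le-\gamma\lambda_{\min}(H)+C\gamma^2$.

A deterministic, constant kernel can be predicted without looking at the weights. The last theorem measures how far (4) is from that situation. Let $[\theta]_p$ be $\theta$ with every coordinate rounded down to $p\ge0$ binary places.

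**Theorem 2.4.** In the setting of Theorem 2.3, fix $\varepsilon\in(0,1)$ and put
$$
p_*=\Big(\tau+\frac{\lambda\tau^2}2\Big)\frac{(\log A)^2}{\log2}.
$$

(i) If $p\le(1-\varepsilon)p_*$, the law of $([\theta_0]_p,\ \phi_L\bmod2\pi)$ is within $o(1)$ in total variation of the law of $([\theta_0]_p,\xi)$, with $\xi$ independent of $\theta_0$. Consequently, every sequence of measurable predictors $\widehat K_N$ satisfies
$$
\lim_{u\downarrow0}\ \limsup_{N\to\infty}\ \mathbb P\Big(\big\|K_L-\widehat K_N([\theta_0]_p)\big\|\le uA^2\Big)=0 .
$$

(ii) If $p\ge(1+\varepsilon)p_*$, then $\|K_L-K(T^L[\theta_0]_p)\|\to0$ in probability.

*Proof.* See Appendix D. ∎

**Remark 4.** Since $\lambda\tau>-1$, the number $p_*$ has order $(\log N)^2$. Knowing all initial weights to any fixed polynomial accuracy in $N$ is therefore of no help in predicting $A^{-2}K_L$.

## 3. Some examples

### 3.1 The NTK of the sine-Gordon equation

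Problem (3) has the form (4) with $\mathbf x=(x,t)$, $\mathcal D=\Box=\partial_t^2-\partial_x^2$, $\mathcal B=\mathrm{id}$ and $h=\sin$. The experiments in [1] use $N_f=100$ and $N_b=50$ random points.

**Proposition 3.1.** Let $N_f\ge N_b$, and fix distinct boundary points $\mathbf y_1,\dots,\mathbf y_{N_b}$. Then (ND) holds for Lebesgue-almost every choice of the interior points.

*Proof.* The function $G$ is smooth. The integral of a bounded function against a Gaussian density is analytic in the covariance, as long as the covariance is positive definite. Hence $G$ is analytic on the connected set $\{\mathbf x\ne\mathbf y\}$.

Let $v=1+|\mathbf x|^2$, so that $X\sim\mathcal N(0,v)$. Gaussian integration by parts gives
$$
\Box^{\mathbf x}G(\mathbf x,\mathbf y)\big|_{\mathbf y=\mathbf x}=(t^2-x^2)\,\mathbb EF_v''(X),\qquad F_v=\sigma\sigma''+(\sigma')^2+v\,\sigma'\sigma''' . \tag{7}
$$
The expectation equals $\mathbb E[F_v(X)(X^2-v)]/v^2$, which is analytic in $v$. As $v\to\infty$ it is asymptotic to
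$$
-(2\pi v)^{-1/2}\int\sigma'\sigma'''=(2\pi v)^{-1/2}\int(\sigma'')^2>0 .
$$
So $B_{ii}\neq0$ almost everywhere. By continuity, $\Box^{\mathbf x}G$ is not identically zero off the diagonal, so $B_{ij}\ne0$ almost everywhere too.

For the rank condition, suppose that $u=\sum_jc_jG(\cdot,\mathbf y_j)$ solves $\Box u=0$ on $\mathbb R^2$. Another integration by parts gives
$$
G(\mathbf x,\mathbf y)=\mathbb E\big[\sigma(X)\{\sigma(Y)+Y\sigma'(Y)-(1+|\mathbf y|^2)\sigma''(Y)\}\big].
$$
Thus $u(\mathbf x)=\mathbb E[\sigma(w\cdot\mathbf x+b)J(w,b)]$ with $J$ bounded. It follows that $\nabla u(\mathbf x)\to0$ and $u(\mathbf x)+u(-\mathbf x)\to0$ as $|\mathbf x|\to\infty$.

The functions $(\partial_t\pm\partial_x)u$ are constant along characteristic lines, so they vanish. Hence $u$ is constant, and the constant is zero. The matrix $(G(\mathbf y_i,\mathbf y_j))$ is positive definite, so all $c_j=0$.

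The functions $\Box G(\cdot,\mathbf y_j)$ are therefore linearly independent. They are analytic on the connected set $\mathbb R^2\setminus\{\mathbf y_1,\dots,\mathbf y_{N_b}\}$. So $\det(\Box G(\mathbf x_i,\mathbf y_j))_{i,j\le N_b}$ is analytic and not identically zero, and its zero set is null. ∎

### 3.2 The stability threshold for the sine-Gordon equation

By Jensen's formula, $\exp\big(\frac1{2\pi}\int_0^{2\pi}\log|a+b\cos\varphi|\,d\varphi\big)$ is the largest modulus of a root of $z^2-az+b^2/4$.

Take $N_f=1$, $N_b=0$ and $B\neq0$. Then $M=1-\gamma H+\gamma B\cos\xi$ is a scalar, and the formula gives
$$
\lambda<0\quad\Longleftrightarrow\quad\gamma|B|<2\ \text{ and }\ \gamma H<2+\tfrac14\gamma^2B^2 .
$$
This criterion does not involve $\Gamma$, although the kernel does. By (7), we have $0<|B|<H$ at almost every point close enough to the lines $t=\pm x$. At such a point, $\gamma=2/H$ gives exponential descent. Yet $\gamma\,\mathbb E\mathcal K=2+\Gamma/H$, which is above the stability limit $2$ for a constant kernel.

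The formula also shows that the mean of $\log|a+b\cos\varphi|$ is at least $\log(|a|/2)$. For any number of points, let $v$ be a unit eigenvector of $I-\gamma H$ whose eigenvalue has the largest modulus. The number $v^T\Pi_nv$ is affine in each of $nN_f$ independent cosines. Integrating them out one at a time gives
$$
\lambda\ge\log\|I-\gamma H\|-N_f\log2 .
$$
So $\lambda>0$ for large $\gamma$, and both cases of Remark 3 occur.

## 4. Conclusions and discussions

For the sine-Gordon equation with $s<1/2$, the constancy of the NTK cannot be extended to gradient descent from Gaussian weights. At the natural step size the kernel is asymptotically independent from one step to the next. The tangent kernel of the network $q$ itself remains frozen (Lemma A.1), so the whole effect comes from the equation.

The results are asymptotic, with the collocation points fixed. The constants depend on $\Gamma^{-1}$ and can be very large, so we make no claim about the particular widths and step sizes plotted in [1]. We also do not treat the last stage of training, in which the residual is $N^{o(1)}$.

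## Appendix A. Proof of Lemma 2.1

Put $U=\phi/A$, $V=A^{-1}(\mathcal D_iq(\mathbf x_i))_{i\le m}$ and $Z=(U,V)$. Primes on maps denote Jacobians. Since $h$ is bounded,
$$
\rho=V+O(A^{-1}),\qquad\rho'=V'-S(\phi)^TU',\qquad K=A^2\rho'\rho'^T,\qquad T\theta=\theta-\gamma\rho'^T\rho . \tag{A.1}
$$
Call a ball in parameter space *flat* if all $\theta,\tilde\theta$ in it satisfy
$$
\left\|Z'(\theta)Z'(\tilde\theta)^T-\begin{pmatrix}\Gamma&B^T\\B&H\end{pmatrix}\right\|\le\epsilon_N,\qquad\|Z''(\theta)\|\le\frac1R . \tag{A.2}
$$
On a flat ball $Z'$ and $\rho'$ are bounded, and $|T\theta-\theta|\le C\gamma|\rho(\theta)|$. The next lemma is the usual lazy training estimate [8,18].

**Lemma A.1.** W.h.p., the ball of radius $2R$ about $\theta_0$ is flat.

*Proof.* We have $Z=N^{-1/2}\sum_kz(a_k,w_k,b_k)+A^{-1}b_0z_0$ with a constant vector $z_0$. The first two derivatives of $z$ are bounded by $C(1+|(a,w,b)|)^{\nu+1}$. By Chebyshev's inequality, $Z'Z'^T(\theta_0)$ is w.h.p. within $O(N^{-1/4}+A^{-2})$ of the matrix in (A.2).

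W.h.p., all coordinates of $\theta_0$ have modulus at most $\log N$. The Hessian of each component of $Z$ is block diagonal over the neurons. So on the ball,
$$
\|Z''\|\le CN^{-1/2}R^{\nu+1}=CN^{-1/4}/R .
$$
Hence $Z'$ varies by $O(N^{-1/4})$ there. ∎

**Lemma A.2.** Given the hidden parameters and $b_0$, the vectors $U(\theta_0)$ and $V(\theta_0)$ are Gaussian. Their conditional covariances converge in probability to positive definite matrices $\Sigma_U\preceq\Gamma$ and $\Sigma_V\preceq H$. In particular, $\rho_0$ converges in law to $\mathcal N(0,\Sigma_V)$.

*Proof.* Both vectors are affine in $a=(a_k)$. The law of large numbers gives the limits, which are the contributions of the $a$-derivatives to $\Gamma$ and $H$.

A null vector $c$ of $\Sigma_V$ gives a functional $u\mapsto\sum_ic_i\mathcal D_iu(\mathbf x_i)$ that annihilates $\sigma(w\cdot\mathbf x+b)$ for all $(w,b)$. Differentiate in $w$ at $w=0$. No derivative of $\sigma$ vanishes identically, so the functional annihilates all polynomials. Hermite interpolation at the distinct points gives $c=0$. The same argument applies to $\Sigma_U$. ∎

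*Proof of Lemma 2.1.* The formula for $K$ follows from (A.1) and (A.2). The segment from $\theta$ to $T\theta$ has length $O(\sqrt R)$, so it lies in the flat ball. Integrating $V'$ along it gives
$$
V(T\theta)-V(\theta)=-\gamma\big(H-BS(\phi)+O(\epsilon_N)\big)\rho .
$$
Now use $\rho=V+O(A^{-1})$ at both ends. ∎

## Appendix B. Proof of Theorem 2.2

Errors can grow by a factor $A$ at each step, so we cannot compare the network with its linearization along one trajectory. We follow conditional laws on small $N_f$-dimensional surfaces instead. Fix
$$
C_0=2(1+\|\Gamma\|)^{1/2}\|\Gamma^{-1}\|+2\|\Sigma_U^{-1}\|^{1/2}.
$$

**Definition.** Let $Q$ be an open cube of the grid $\ell\mathbb Z^{N_f}$, where $\ell\le2\pi$. Let $\Theta$ be a $C^1$ map from $Q$ to parameter space with
$$
\phi(\Theta(\varphi))=\varphi,\qquad\|\Theta'\|\le C_0/A .
$$
Suppose that $\varphi$ has a density on $Q$ whose supremum is at most $e^\Delta$ times its infimum. The law of $\Theta(\varphi)$ is called a *patch of side $\ell$ and distortion $\Delta$*.

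For $\kappa>0$ and $0<\delta\le1$, a point $\theta$ is *$(\kappa,\delta)$-regular* if the ball of radius $R$ about it is flat, $|\rho(\theta)|\le\sqrt R$, and
$$
\gamma A|\rho_i(\theta)|\ge\kappa,\qquad|h''(\phi_i(\theta))|\ge\delta\qquad(i\le N_f).
$$

**Lemma B.1.** There is a constant $C_1$ such that the following holds for large $N$. Let a patch of side $\ell$ and distortion $\Delta\le1$ contain a $(\kappa,\delta)$-regular point $\theta_*$. Let $\ell'\le2\pi$, and suppose that
$$
\chi:=\epsilon_N+\frac\ell\delta+\frac{1+\ell'/\ell}{\kappa\delta}\le\frac1{C_1}. \tag{B.1}
$$
Then, apart from a set of mass at most $C_1\chi$, the patch splits into finitely many pieces. The map $T$ sends the conditional law on each piece to a patch of side $\ell'$ and distortion $\Delta+C_1\chi$.

*Proof.* The patch has diameter $O(\ell/A)$, so $|\rho|\le2\sqrt R$ on it. The patch and its image under $T$ therefore lie in the flat ball about $\theta_*$.

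Differentiate $T\theta=\theta-\gamma V'^T\rho+\gamma U'^TS(\phi)\rho$. At points of a flat ball where $|\rho|\le R$, every term is bounded except the one in which $S(\phi)$ is differentiated. Hence
$$
T'=U'^T\Lambda U'+O(1),\qquad\Lambda=\gamma A\operatorname{diag}\big(\rho_ih''(\phi_i)\big)_{i\le N_f}. \tag{B.2}
$$
Let $\Lambda_*=\Lambda(\theta_*)$, so that $\|\Lambda_*^{-1}\|\le1/(\kappa\delta)\le\chi$. On the patch, the relative variation of $\rho_i$ is $O(\ell/\kappa)$ and that of $h''(\phi_i)$ is $O(\ell/\delta)$. So $\Lambda\Lambda_*^{-1}=I+O(\chi)$. Since $AU'\Theta'=I$, we obtain
$$
A(T\circ\Theta)'=U'(\Theta)^T\Lambda+O(1)=\big(U'(\Theta)^T+O(\chi)\big)\Lambda_* . \tag{B.3}
$$
The new phase is $\Phi=\phi\circ T\circ\Theta$. Multiplying (B.3) on the left by $U'(T\Theta)$ and using flatness gives
$$
\Phi'=(I+O(\chi))\,\Gamma\Lambda_* . \tag{B.4}
$$

Consider $\Psi=\Phi\circ(\Gamma\Lambda_*)^{-1}$ on the convex set $\Gamma\Lambda_*Q$. For $C_1$ large we have $\|\Psi'-I\|\le1/2$, so $\Psi$ is a diffeomorphism onto its image. By the contraction principle, if the closed ball of radius $2u$ about $y$ lies in the domain, then the ball of radius $u$ about $\Psi(y)$ lies in the image.

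Take as pieces the sets $\Theta(\Phi^{-1}(Q'))$, where $Q'$ runs over the grid cubes of side $\ell'$ contained in $\Phi(Q)$. Apply the last observation with $u=\sqrt{N_f}\,\ell'$. It shows that, up to a null set, the pieces include every $\Theta(\varphi)$ with $\operatorname{dist}(\varphi,\partial Q)>C\ell'/(\kappa\delta)$. The remaining mass is $O(\ell'/(\ell\kappa\delta))=O(\chi)$.

On $Q'$ put $\widetilde\Theta=T\circ\Theta\circ\Phi^{-1}$. Then $\phi\circ\widetilde\Theta$ is the identity. By (B.3) and (B.4), $A\widetilde\Theta'=U'^T\Gamma^{-1}+O(\chi)$, which has norm at most $C_0$ for $C_1$ large. Finally, $\det\Phi'=(1+O(\chi))\det(\Gamma\Lambda_*)$, so the distortion increases by $O(\chi)$. ∎

**Lemma B.2.** Let $\bar\ell_0\le2\pi$, possibly depending on $N$. There are a σ-field $\mathcal F_0$ and an event $E_0\in\mathcal F_0$ with $\mathbb P(E_0)\to1$, on which the law of $\theta_0$ given $\mathcal F_0$ is a patch of side $\bar\ell_0$ and distortion $O(\epsilon_N)$.

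Let $\hat\theta$ be the point of this patch over the centre of its cube, with $\hat\theta=0$ off $E_0$, and put $\zeta=V(\hat\theta)$. Then $|\rho_0-\zeta|\le C/A$ on $E_0$, and for every unit vector $v$ and $u>0$,
$$
\mathbb P(E_0,\ |v\cdot\zeta|\le u)\le C(u+A^{-1}). \tag{B.5}
$$

*Proof.* Write $\phi_0=AFa+b_0\mathbf 1$, where the matrix $F$ depends only on the hidden parameters. Let $\mathcal F_0$ be generated by the hidden parameters, by $b_0$, by the orthogonal projection $a^\perp$ of $a$ onto $\ker F$, and by the grid cube containing $\phi_0$.

Let $E_0$ be the event that this cube is within distance $A^{3/2}$ of $b_0\mathbf 1$, and that both covariances in Lemma A.2 lie between half and twice their limits. Then $\mathbb P(E_0)\to1$. On $E_0$,
$$
a=a^\perp+A^{-1}F^T(FF^T)^{-1}(\phi_0-b_0\mathbf 1),
$$
which defines an affine $\Theta$ with $\|\Theta'\|\le C_0/A$. The conditional law of $\phi_0$ is $\mathcal N(b_0\mathbf 1,A^2FF^T)$ restricted to the cube. Its log-density has gradient $O(A^{-1/2})$ there.

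On $E_0$, both $\zeta$ and $\rho_0$ are within $C/A$ of $V(\theta_0)$. Given the hidden parameters and $b_0$, the variable $v\cdot V(\theta_0)$ is Gaussian, and the covariance condition bounds its variance below. This gives (B.5). ∎

**Lemma B.3.** Choose deterministic $L\ge1$, $\delta$, $\kappa_n$ and sides $\ell_n\le\bar\ell_n\le2\pi$ with $\bar\ell_n/\ell_n\in\mathbb N$, all possibly depending on $N$. Let $\chi$ be the maximum over $n<L$ of the quantity in (B.1) with $(\ell,\ell',\kappa)=(\ell_n,\bar\ell_{n+1},\kappa_n)$. Assume $L\chi\to0$.

Then there are increasing σ-fields $\mathcal F_n$ and decreasing events $E_n\in\mathcal F_n$, $n\le L$, starting from those of Lemma B.2, with the following properties.

(a) On $E_n$, the law of $\theta_n$ given $\mathcal F_n$ is a patch of side $\bar\ell_n$ and distortion $O(L\chi)$.

(b) For $n<L$, $\ \mathbb P\big(E_n\setminus E_{n+1},\ \theta_n\text{ is }(\kappa_n,\delta)\text{-regular}\big)\le C_1\chi$.

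(c) Suppose all $\bar\ell_n=2\pi$. On an extension of the probability space there are i.i.d. uniform $\xi_0,\dots,\xi_{L-1}$, independent of $\mathcal F_0$, such that
$$
\mathbb P\big(E_n,\ \operatorname{dist}_{\mathbb T}(\phi_n,\xi_n)>\sqrt{N_f}\,\ell_n\big)=O(L\chi).
$$

*Proof.* On $E_n$, subdivide the patch into patches of side $\ell_n$. Apply Lemma B.1 to each one that gives positive mass to the regular points. Let $E_{n+1}\subset E_n$ be the event that $\theta_n$ falls in one of the resulting pieces. Let $\mathcal F_{n+1}$ record $\mathcal F_n$, the subcube containing $\phi_n$, and the piece containing $\theta_n$, if any. Induction gives (a) and (b).

For (c), let $\iota_n$ be the subcube containing $\phi_n$, taken modulo $2\pi$. On $E_n$, its law given $\mathcal F_n$ is within $O(L\chi)$ of uniform in total variation. Using fresh independent randomness, couple it maximally, given $\mathcal F_n$, with an exactly uniform subcube. Choose $\xi_n$ uniformly in that subcube.

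Adjoin the randomness used at step $n$ to $\mathcal F_{n+1}$ and all later σ-fields. This changes none of the conditional laws in (a). For the enlarged σ-fields, $\xi_n$ is uniform given $\mathcal F_n$ and is $\mathcal F_{n+1}$-measurable. This proves the independence. ∎

**Lemma B.4.** Fix $\gamma>0$. There are $C,\alpha>0$ such that, for all $u>0$, $y\in\mathbb R$, $v\in\mathbb R^m$ and $\varphi$ uniform on $[0,2\pi]$:

(a) $\mathbb P(|h''(\varphi)|\le u)+\mathbb P(|h'(\varphi)-y|\le u)\le Cu^\alpha$;

(b) $\mathbb P\big(\min_{i\le N_f}|(M(\xi)v)_i|<u|Pv|\big)\le Cu^\alpha$;

(c) $\mathbb P\big(|PM(\xi)v|<u|v|\big)\le Cu^\alpha$.

In particular, $\lambda>-\infty$.

*Proof.* (a) The function $h''$ has finitely many zeros in a period, each of finite order. This bounds the first term. On each of the finitely many intervals where $h'$ is monotone, the set $\{|h'-y|\le u,\ |h''|\ge\sqrt u\}$ has length at most $2\sqrt u$. This bounds the second term, after decreasing $\alpha$.

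(b) Choose $j\le N_f$ with $|v_j|\ge|Pv|/\sqrt{N_f}$, and condition on all coordinates of $\xi$ except the $j$-th, which we call $\varphi$. Then $(Mv)_i$ is a constant plus $\gamma B_{ij}v_jh'(\varphi)$. Use (a), (ND) and a union bound over $i$.

(c) Let $v_b$ be the boundary part of $v$. Then $|PMv|\ge\gamma|H_{fb}v_b|-C|Pv|$. By (ND), there are $c_1,c_2>0$ such that this is at least $c_2|v|$ whenever $|Pv|\le c_1|v|$. If $|Pv|>c_1|v|$, use (b).

Finally, (c) gives $\mathbb E\log|Mv|\ge\log|v|-C$, and hence $\mathbb E\log\|\Pi_n\|\ge-Cn$. ∎

*Proof of Theorem 2.2.* Put $\Xi=\gamma A=\eta A^3$.

(i) The claimed limit does not depend on $\gamma$. So we may pass to a subsequence on which $\gamma\to\gamma_\infty\ge0$. Apply Lemma B.3 for $L+1$ steps with
$$
\kappa_n=\Xi^{1/2},\qquad\delta=\Xi^{-1/8},\qquad\ell_n=2\pi/\lceil\Xi^{1/4}\rceil,\qquad\bar\ell_n=2\pi .
$$
Then $\chi=O(\epsilon_N+\Xi^{-1/8})\to0$.

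We show by induction that $\theta_n$ is regular w.h.p. Suppose this holds at all earlier steps. Then $E_n$ holds w.h.p., and $\operatorname{dist}_{\mathbb T}(\phi_j,\xi_j)\to0$ in probability for $j\le n$. By Lemma 2.1, $\rho_n-\Pi_n\zeta\to0$ in probability, where $\Pi_n$ is formed with $\gamma_\infty$.

The vector $\zeta$ is independent of the $\xi_j$, so $\rho_n$ converges in law to $\Pi_n\zeta_\infty$. The first $N_f$ coordinates of this vector are almost surely nonzero. This is clear if $\gamma_\infty=0$, and otherwise follows by iterating Lemma B.4(b). Hence, w.h.p., $|\rho_n|\le\sqrt R$ and $\Xi|\rho_{n,i}|\ge\kappa_n$ for $i\le N_f$.

Also $|h''(\phi_{n,i})|\ge\delta$ w.h.p., because $\phi_n$ is asymptotically uniform. Finally, $|\theta_n-\theta_0|\le Cn\sqrt R\le R$, so Lemma A.1 gives flatness. This closes the induction. Lemma 2.1 now gives $A^{-2}K_n-\mathcal K(\xi_n)\to0$ in probability for all $n\le L$.

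(ii) On the flat ball, one step changes both $\theta$ and $\rho$ by at most $C\gamma|\rho|$. So, w.h.p., for all $n\le1/\Xi$ we have $|\theta_n-\theta_0|+|\rho_n-\rho_0|\le C|\rho_0|/A$. Integrating $AU'$ along one step gives
$$
\phi_{n+1}-\phi_n=-\Xi\big(B^T-\Gamma S(\phi_n)+O(\epsilon_N)\big)\rho_n .
$$
This is an Euler scheme with step $\Xi\to0$ for a Lipschitz vector field, with a vanishing perturbation. By Lemma B.2 with $\bar\ell_0=2\pi$, the pair $(\phi_0\bmod2\pi,\rho_0)$ converges in law to $(\xi_0,\zeta_\infty)$. Gronwall's inequality gives the stated limit. The same estimates in differential form apply to gradient flow.

By (6), the derivative of $\mathcal K_{11}(\psi(t))$ is $2(\Gamma_{11}h'(\psi_1)-B_{11})\,h''(\psi_1)\,\dot\psi_1$. At $t=0$ the two factors involving $h$ are almost surely nonzero. The factor $\dot\psi_1(0)$ is a linear form in $\zeta_\infty$ whose first coefficient is $\Gamma_{11}h'(\psi_1)-B_{11}$, so it is almost surely nonzero too. ∎

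## Appendix C. Proof of Theorem 2.3

For $n\le L$, the number $e^{\lambda n}$ lies between $1$ and $A^{\lambda\tau}$. By admissibility, every sufficiently small fixed $\beta>0$ satisfies, for large $N$,
$$
A^{-1+6\beta}\le e^{\lambda n}\le A^{-\beta}\sqrt R\quad(n\le L),\qquad\epsilon_N\le A^{-2\beta}. \tag{C.1}
$$
Set
$$
\delta=A^{-\beta},\qquad\kappa_n=A^{1-\beta}e^{\lambda n}\ge A^{5\beta}. \tag{C.2}
$$
Apply Lemma B.3 for $L+1$ steps with $\ell_n=2\pi/\lceil A^{2\beta}\rceil$ and $\bar\ell_n=2\pi$. Then $\chi=O(A^{-\beta})$. This defines the coupling. Write $\Pi_{n,j}=M(\xi_{n-1})\cdots M(\xi_j)$, with $\Pi_{n,n}=I$.

**Lemma C.1.** There is a deterministic $\omega=A^{o(1)}\ge1$ such that, w.h.p., for all $0\le j\le n\le L$ and $i\le N_f$,
$$
\|\Pi_{n,j}\|\le\omega e^{\lambda(n-j)},\qquad\omega^{-1}e^{\lambda n}\le|(\Pi_n\zeta)_i|\le|\Pi_n\zeta|\le\omega e^{\lambda n}.
$$

*Proof.* It suffices to prove this with $\omega=e^{\varepsilon L}$ for each fixed $\varepsilon>0$, and then let $\varepsilon\to0$ slowly. The $\xi_n$ have the law of an initial segment of one i.i.d. sequence. So almost sure limit theorems for that sequence give statements that hold w.h.p.

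For the upper bounds, choose $k$ with $\mathbb E\log\|\Pi_k\|\le k(\lambda+\varepsilon/2)$. The variables $\log\|\Pi_{(l+1)k,lk}\|$ are i.i.d. and integrable. By the strong law, their centred partial sums up to index $L/k$ are uniformly $o(L)$. Split $\Pi_{n,j}$ into whole blocks and fewer than $2k$ bounded factors. Uniformly in $j\le n\le L$, this gives
$$
\log\|\Pi_{n,j}\|\le\lambda(n-j)+\varepsilon L/2+o(L).
$$
Since $\zeta$ is bounded in probability, both upper bounds follow.

For the lower bound, the Furstenberg–Kesten theorem gives $\log\|\Pi_n\|\ge\lambda n-o(L)$ uniformly in $n\le L$. Let $v_n$ be a top right singular vector of $\Pi_n$. It is independent of $\zeta$, and $|\Pi_n\zeta|\ge\|\Pi_n\|\,|v_n\cdot\zeta|$. By (B.5) and a union bound, w.h.p. all the numbers $|v_n\cdot\zeta|$ and $|\zeta_i|$ are at least $L^{-2}$.

Apply Lemma B.4(b) and (c) conditionally on the past, with $u=L^{-2/\alpha}$. With probability $1-O(1/L)$, for all $n<L$,
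$$
\min_{i\le N_f}|(\Pi_{n+1}\zeta)_i|\ge u|P\Pi_n\zeta|,\qquad|P\Pi_{n+1}\zeta|\ge u|\Pi_n\zeta| .
$$
So $|(\Pi_n\zeta)_i|$ is at least $uL^{-2}$ for $n\le1$, and at least $u^2L^{-2}\|\Pi_{n-2}\|$ for $n\ge2$. ∎

*Proof of Theorem 2.3.* W.h.p., $E_0$ and the conclusions of Lemmas 2.1, A.1 and C.1 hold. By Lemmas B.3 and B.4(a), the following also hold for all $n\le L$, outside an event of probability $O(L^2\chi+L\delta^\alpha)=o(1)$:

- if $E_n$ holds and $\theta_n$ is $(\kappa_n,\delta)$-regular, then $E_{n+1}$ holds;
- if $E_n$ holds, then $\operatorname{dist}_{\mathbb T}(\phi_n,\xi_n)\le CA^{-2\beta}$;
- $|h''(\xi_{n,i})|\ge2\delta$ for all $i\le N_f$.

On the intersection of these events we prove, by induction on $n\le L$, that
$$
E_n\text{ holds},\qquad|\rho_n-\Pi_n\zeta|\le A^{-\beta}e^{\lambda n},\qquad\theta_n\text{ is }(\kappa_n,\delta)\text{-regular}. \tag{C.3}
$$
Assume (C.3) at all steps $j<n$. Then $E_n$ holds, and $|\rho_j|\le2\omega e^{\lambda j}$ for $j<n$. Lemma 2.1 and (C.1) give
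$$
\rho_{j+1}=M(\xi_j)\rho_j+d_j,\qquad|d_j|\le CA^{-2\beta}\omega e^{\lambda j}.
$$
Therefore
$$
|\rho_n-\Pi_n\zeta|\le\|\Pi_n\|\,|\rho_0-\zeta|+\sum_{j<n}\|\Pi_{n,j+1}\|\,|d_j|\le CL\omega^2A^{-2\beta}e^{\lambda n}.
$$
Since $L\omega^2=A^{o(1)}$, this proves the second assertion for large $N$.

Lemma C.1 now gives, for $i\le N_f$,
$$
(2\omega)^{-1}e^{\lambda n}\le|\rho_{n,i}|\le|\rho_n|\le2\omega e^{\lambda n}. \tag{C.4}
$$
So $\gamma A|\rho_{n,i}|\ge\kappa_n$ and $|\rho_n|\le\sqrt R$. Also $|h''(\phi_{n,i})|\ge2\delta-CA^{-2\beta}\ge\delta$. Finally, $|\theta_n-\theta_0|\le CL\sqrt R\le R$, so the ball of radius $R$ about $\theta_n$ is flat. This proves (C.3).

Lemma 2.1 gives $A^{-2}K_n=\mathcal K(\xi_n)+O(A^{-2\beta})$. From (C.3), (C.4) and $|\rho_0-\zeta|\le C/A$ we get $|\rho_n-\Pi_n\rho_0|\le C\omega A^{-\beta}|\rho_n|$. The formula for $\log|r_n|$ follows from (C.4). ∎

## Appendix D. Proof of Theorem 2.4

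Keep the notation (C.2). Appendix C shows that, for every small $\beta>0$, w.h.p. all $\theta_n$ with $n\le L$ are $(\kappa_n,\delta)$-regular and satisfy (C.4). This statement concerns the trajectory alone, so we may use it with a different choice of patches. We also use
$$
\sum_{n<L}\log(Ae^{\lambda n})=p_*\log2+O(\log A). \tag{D.1}
$$

(i) Apply Lemma B.3 with
$$
\bar\ell_L=2\pi,\qquad\ell_n=\bar\ell_n=\bar\ell_{n+1}A^{2\beta}/\kappa_n\quad(n<L).
$$
Then $\ell_n\le2\pi A^{-3\beta}$ and $\bar\ell_{n+1}/(\ell_n\kappa_n\delta)=A^{-\beta}$. So $\chi=O(A^{-\beta})$, and part (b) of that lemma gives $\mathbb P(E_L)\to1$.

On $E_L$, the conditional law of $\phi_L$ given $\mathcal F_L$ has distortion $o(1)$ on a full period cube. The point $\hat\theta$ of Lemma B.2 is $\mathcal F_L$-measurable. Hence $(\hat\theta,\phi_L\bmod2\pi)$ is within $o(1)$ in total variation of $(\hat\theta,\xi)$.

For $\beta$ small enough, (D.1) gives
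$$
\log\frac{2\pi}{\bar\ell_0}=p_*\log2-3\beta\tau(\log A)^2+O(\log A)\ge\Big(1-\frac\varepsilon2\Big)p_*\log2 .
$$
On $E_0$ we have $|\theta_0-\hat\theta|\le C\bar\ell_0$. So $[\theta_0]_p=[\hat\theta]_p$ unless some coordinate of $\theta_0$ is within $C\bar\ell_0$ of $2^{-p}\mathbb Z$. That event has probability
$$
O(N2^p\bar\ell_0)=O(N2^{-\varepsilon p_*/2})=o(1).
$$
This proves the total variation statement.

W.h.p., $A^{-2}K_L=\mathcal K(\phi_L)+O(\epsilon_N)$. The upper limit in the theorem is therefore at most $\sup_y\mathbb P(|\mathcal K_{11}(\xi)-y|\le2u)$. This tends to zero with $u$, because (6) has no atoms.

(ii) By (B.2), (C.1) and (C.4), w.h.p. the map $T$ is Lipschitz on the ball of radius $1/A$ about each $\theta_n$, with constant $C\omega Ae^{\lambda n}\ge1$. By (D.1), the product of these constants over $n<L$ is $2^{(1+o(1))p_*}$.

The initial rounding error has norm $O(\sqrt N\,2^{-p})$. By induction the rounded trajectory stays in these balls, and
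$$
|T^n[\theta_0]_p-\theta_n|\le2^{-\varepsilon p_*/2}\qquad(n\le L).
$$
By (A.1), $K$ is $CA^3$-Lipschitz on a flat ball. Since $A^32^{-\varepsilon p_*/2}\to0$, the claim follows. ∎
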